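# Policy Learning with Coarsely Time-Stamped Adaptive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When the propensities of an adaptive experiment stay above known floors $g_t$, a two-action policy class of VC dimension $d$ can be learned with regret $\tilde O(\sqrt{d/G})$, where $G=\sum_t g_t$. We ask whether the floor can be weakened to a second-moment bound on the importance weights. The answer depends on how much the log remembers about time. Suppose that each record carries its exact propensity but is dated only to one of $B$ consecutive periods. For threshold policies and every fixed $B$, we show that the minimax regret is
$$\sqrt{d/G}\,\big(\log^{(B)}(G/d)\big)^{1/2-o(1)},$$
where $\log^{(B)}$ is the $B$-fold iterated logarithm. For uniform policy evaluation the exponent is exactly $1/2$. The lower bounds are information-theoretic. The upper bounds hold for every VC class and come from a chaining estimator that spends one period on each scale. Consequently, $(1+o(1))\log^*(G/d)$ periods are necessary and sufficient for the i.i.d. rate.

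## 1 Introduction

Offline policy learning uses logged data to select a treatment rule from a given class. With i.i.d. data and overlap, the best attainable regret is governed by the VC dimension (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Zhan, Ren, Athey and Zhou (2021) extended this theory to experiments whose assignment rule $e_t$ depends on earlier observations. They assume that the propensity of each chosen action is logged, and that $e_t(x;w)\ge g_t$ for every context $x$ and action $w$. For two actions they obtain the minimax rate $\sqrt{d/G}$ up to logarithms.

This pointwise floor is stronger than the evaluation of one policy requires. The variance of an importance-weighted score is already controlled by the *averaged floor*
$$\mathbb E\big[1/e_t(X_t;w)\big]\le 1/g_t ,$$
which lets the experimenter almost stop exploring on small subpopulations. For non-adaptive designs, the classical maximal inequality with a square-integrable envelope shows that the averaged floor also suffices for learning. It is natural to expect the same for adaptive designs.

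We show that the rate survives only if the learner uses the order in which the data arrived, and we determine how much of that order it needs.

### 1.1 Our Contributions and Related Work

Our main result is a lower bound (Theorem 1). For threshold policies and a log dated to $B$ periods, every learner loses a factor of about $\sqrt{\log^{(B)}(G/d)}$. This holds with two actions, noiseless outcomes, and $\mathbb E_X[1/e_t(X;w)]\le4$ after every history.

The case $B=1$ covers every method that is symmetric in the records. Examples are importance-weighted risk minimization (Bibaut et al., 2021), its clipped and variance-penalized versions, and the estimator of Zhan et al. with constant weights and a pre-specified outcome model. None of these attains the i.i.d. rate under an averaged floor.

Our second result is an algorithm that attains the factor $\sqrt{\log^{(B)}(G/d)}$ (Theorem 2). With about $\log^*(G/d)$ periods, and hence with a fully ordered log, its regret is $O(\sqrt{d/G})$ with no logarithm.

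The closest earlier guarantees need more or give less. Bibaut et al. obtain log-free bounds under bracketing conditions, but keep the pointwise floor. Jin et al. (2022) need overlap only for the optimal policy, but their bounds involve higher moments of the weights and logarithms of $T$. Girard et al. (2025) prove variance-adaptive bounds under a sup-norm entropy condition on log-policies, which excludes deterministic thresholds. The hard instances of Zhan et al. are non-adaptive, so they cannot exhibit the effect studied here.

### 1.2 Other Related Work

Madhow et al. (2023) and Lee and Ma (2024) study the evaluation of policies from adaptive logs. Lin et al. (2023) prove a price of adaptivity in linear regression. We know of no earlier bounds in terms of the resolution of time stamps.

Several ingredients of our proofs are borrowed.

- Binary search against thresholds is the standard attack on sequential uniform convergence (Rakhlin et al., 2015; Ben-Eliezer and Yogev, 2020; Alon et al., 2021; Haghtalab et al., 2021). That attack inflates a sample average. Here it must be iterated and made undetectable.
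- Hiding information in a rich covariate goes back to Robins and Ritov (1997).
- Moment-matching priors come from functional estimation (Lepski et al., 1999; Cai and Low, 2011). Ma et al. (2021) use Chebyshev polynomials in off-policy evaluation.
- Our smoothed weights are the implicit-exploration weights analyzed by Neu (2015) and, offline, by Gabbianelli et al. (2024).

Iterated logarithms also arise in best-arm identification with few rounds (Agarwal et al., 2017). There the learner chooses the samples, whereas ours is passive.

## 2 Offline Policy Learning

In each round $t\in[T]$, a context $X_t\sim P_X$ is drawn independently of the past. The logger draws one of $K\ge2$ actions, $W_t\sim e_t(X_t;\cdot)$, where the function $e_t$ is determined by the history $\mathcal H_{t-1}$. The outcome $Y_t\in[-1,1]$ is drawn from a fixed law given $(X_t,W_t)$, with mean $\mu(X_t;W_t)$.

**Assumption 1 (Averaged floor).** There are known constants $g_t>0$ with $\mathbb E[1/e_t(X_t;w)]\le 1/g_t$ for all $t$ and $w$.

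We write $G=\sum_tg_t$. Since $\sum_w1/e_t(x;w)\ge K^2$, the assumption forces $g_t\le1/2$.

**Definition 1.** Fix a partition of $[T]$ into $B$ consecutive *periods*. The *$B$-stamped log* gives, for each period, the unordered collection of its *records* $(X_t,W_t,Y_t,e_t(X_t;W_t),g_t)$.

### 2.1 Offline Policies and Metrics

A policy $\pi$ maps contexts to actions and has value $Q(\pi)=\mathbb E\,\mu(X;\pi(X))$. A learner returns $\hat\pi$ in a given class $\Pi$, with regret $R(\hat\pi)=\sup_\Pi Q-Q(\hat\pi)$. We also study the uniform evaluation error $\|\hat Q-Q\|_\Pi=\sup_{\pi\in\Pi}|\hat Q(\pi)-Q(\pi)|$. A maximizer of $\hat Q$ has regret at most $2\|\hat Q-Q\|_\Pi$. Define
$$\mathcal R_B=\inf\sup\mathbb E\,R(\hat\pi),\qquad \mathcal E_B=\inf\sup\mathbb E\,\|\hat Q-Q\|_\Pi .$$
The infima are over partitions into at most $B$ periods and possibly randomized functions of the stamped log. The suprema are over data generating processes that satisfy Assumption 1.

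Logarithms are natural, and $\log^*x=\max\{B:\log^{(B)}x\ge1\}$. We assume the usual measurability of suprema.

### 2.2 Policy Class Complexity

A set of policies is *$\epsilon$-separated* under a probability measure $\nu$ if any two of them disagree on a set of $\nu$-measure greater than $\epsilon$.

**Definition 2.** The class $\Pi$ has *packing exponent* $D\ge1$ if, for every $\nu$ and $\epsilon\in(0,1]$, its $\epsilon$-separated subsets have at most $(2/\epsilon)^D$ elements.

For two actions and VC dimension $d\ge1$, such subsets have at most $e(d+1)(2e/\epsilon)^d$ elements (Haussler, 1995). Hence $D=5d$ works.

The lower bound uses contexts $(i,V,U)\in[d]\times[0,1]^2$, actions $\{0,1\}$, and one threshold for each stratum $i$:
$$\Pi_d^{\rm thr}=\big\{(i,V,U)\mapsto\mathbf 1\{V\le c_i\}:\ c\in[0,1]^d\big\}.$$
This class has VC dimension $d$.

## 3 Regret Lower Bound

**Theorem 1.** There are absolute constants $c_0,C_0>0$ with the following property. Let $\Pi=\Pi_d^{\rm thr}$, $g_t\equiv g\le1/4$ and $n=G/d$. If $\log^{(B)}n\ge C_0$, then
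$$\text{(a)}\quad \mathcal R_B\ge \frac{c_0\,3^{-B}}{(\log^{(B+1)}n)^{3/2}}\sqrt{\frac{\log^{(B)}n}{n}},\qquad\qquad \text{(b)}\quad \mathcal E_B\ge c_0\,3^{-B}\sqrt{\frac{\log^{(B)}n}{n}} .$$

Part (b) passes to every larger class. With $d=1$, for example, it applies to decision trees and to halfspaces.

### 3.1 Proof of Theorem 1

The logger will hide the rewards at selected locations, so that they leak only through a few rare observations. In the first period it searches a tree of locations and bundles them into the nodes of a much shallower tree. Each later period repeats this on the previous tree, at the cost of one more logarithm in depth. At the end, the learner cannot tell whether the last bundle contains a profitable threshold.

We take $C_0$ large throughout, so that the integer $L$ below is as large as needed.

**Step 1: Parameters.** The *nodes* of a tree of depth $N$ are the words over $\{0,1,2\}$ of length less than $N$. Words of length at most $N$ are *positions*. We write $v\preceq z$ if $v$ is a prefix of $z$. Put
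$$L=\big\lfloor\tfrac1{10}\log^{(B)}n\big\rfloor-1,\qquad k=\lceil\log(16L)\rceil,\qquad \eta=\frac1{4k^2},$$
$$N_{B+1}=1,\qquad m_B=L,\qquad m_b=3^{4N_{b+1}}\ \ (b<B),\qquad N_b=(m_b+1)N_{b+1}.$$
Let $\mathcal T_b$ be the tree of depth $N_b$; its nodes have *level* $b$. Nodes of level 1 are *atoms*. The single node of level $B+1$ is the *top node*.

In period $b$, each node of level $b+1$ will be assembled from $m_b$ nodes of level $b$. A node of level $b$ therefore consists of $q_b=m_1\cdots m_{b-1}$ atoms, and period $b$ uses $M_b=|\mathcal T_{b+1}|\,q_{b+1}$ atoms. Write $q=q_{B+1}=M_B$. Set $\lambda=k/8$ for part (a) and $\lambda=1$ for part (b), and let
$$\alpha=\frac1q\sqrt{\frac{\lambda L}{16n}},\qquad p=\frac1{4|\mathcal T_1|}.$$

We have $10N_B\le\log^{(B)}n$, and $10N_b\le e^{10N_{b+1}}$ for $b<B$. Hence $10N_1\le\log n$ and $|\mathcal T_1|\le n^{0.11}$. Also $m_b|\mathcal T_{b+1}|\le|\mathcal T_b|$, so $M_b\le|\mathcal T_1|$. Since $\alpha\le (\log n)/\sqrt n$, it follows that
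$$\alpha M_b\le p/4\qquad\text{for all }b.\tag{1}$$

**Step 2: Three reductions.** We may randomize the rewards and the logger jointly, since a worst case is at least an average.

*A hidden variable.* Let $U$ be uniform and independent of $(i,V)$. Let $S$ be the fractional part of $JU+\phi_{\lceil JU\rceil}$, where $\phi_1,\dots,\phi_J$ are independent uniform variables drawn before the experiment. For each $\phi$, the variable $S$ is a uniformly distributed function of $U$. When the $T$ cells $\lceil JU_t\rceil$ are distinct, the $S_t$ are i.i.d. uniform given the $U_t$. This fails with probability at most $T^2/J$. Letting $J\to\infty$, we may assume that rewards and propensities depend on a uniform variable $S$ that the learner does not see.

*Poisson phases.* We let period $b$ consist of $M_b$ consecutive *phases*, with independent $\mathrm{Poisson}(2T/M_b)$ lengths. To implement this, the logger draws the lengths in advance. It designates a uniformly random subset of the required size as the real rounds, and simulates the other rounds privately. A learner holding the enlarged log can generate the real one by subsampling.

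With probability at most $Be^{-T/4}$ some period has too few rounds, and the logger then assigns actions uniformly. This changes the risks by at most $2Be^{-T/4}$, which is negligible because $T\ge4n$ and $B\le\log n$.

*Strata.* We give each stratum mass $1/d$ and run the construction in all strata in parallel, with independent randomness. By Poisson splitting, their logs are independent. Values and regrets are averages over the strata. We therefore describe one stratum, in which a phase has $\mathrm{Poisson}(2T/(dM_b))$ rounds.

**Step 3: Rewards and masking.** Assign to each position $z$ of $\mathcal T_1$ an interval $J_z=[l_z,r_z)\subset(0,1)$. Choose $J_{z0},J_{z1},J_{z2}$ disjoint and contained in $J_z$, with all endpoints distinct and less than 1.

Each atom $v$ has a *type* $\theta_v\in[-1,0]\cup\{\eta\}$. The covariate $V$ has mass $p$ at each endpoint of $J_{v1}$. Action 0 always has reward 0. Action 1 has reward $\zeta$ at the left endpoint and $-\zeta$ at the right endpoint, where $\zeta\in\{\pm1\}$ is a function of $S$ with mean $\alpha\theta_v/p$. The remaining mass $1/2$ is at $V=1$, where action 1 has reward $2\Delta$, with $\Delta$ fixed later. The thresholds thus have values
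$$Q(1)=\Delta,\qquad Q(c)=\alpha\sum_v\theta_v\mathbf 1\{c\in J_{v1}\}\ \ (c<1),\qquad Q(l_z)=\alpha\sum_{v1\preceq z}\theta_v.\tag{2}$$

To *mask* an atom $v$ during a phase of period $b$, the logger selects a set of contexts at each of its two endpoints. For $y=\pm1$, this set contains mass $\alpha M_b(1+y\theta_v)/2$ with $\zeta=y$. Such sets exist by (1). The logger plays action 1 with probability $\rho_b=4g\alpha M_b<1/2$ on the selected sets, and with probability $1/2$ elsewhere. Then
$$\mathbb E_X\frac1{e_t(X;1)}\le2+\frac{2\alpha M_b}{\rho_b}\le\frac1g,\qquad \mathbb E_X\frac1{e_t(X;0)}\le2,$$
so Assumption 1 holds after every history. A *probe* is a round in which action 1 is played on a selected set. It reveals a sign $\zeta$.

**Lemma 1.** Suppose that in each period $b$ the logger masks $M_b$ distinct atoms, one per phase, chosen using only the types, earlier probes and private randomness.

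1. Each phase yields $\mathrm{Poisson}(16n\alpha^2M_b)$ probes, with independent signs whose mean is the type of the masked atom.
2. Given all types, choices and probes, the other records are independent across periods. Their law in a period depends only on its set of masked atoms and on the types of its unmasked atoms.

*Proof.* The mean number of probes is $\frac{2T}{dM_b}\cdot2\alpha M_b\cdot\rho_b=16n\alpha^2M_b$. Within a phase, the other records form a Poisson process independent of the probes, and the logger never uses them. Under the conditioning, their union over a period is therefore Poisson with the summed intensity.

At an endpoint of a masked atom, unselected contexts with $\zeta=y$ have total intensity
$$\frac{2T}d\Big(\frac{p+y\alpha\theta_v}2-\frac1{M_b}\cdot\frac{\alpha M_b(1+y\theta_v)}2\Big)=\frac Td(p-\alpha).$$
Selected contexts that receive action 0 have intensity $2T\alpha(1-\rho_b)/d$ and outcome 0. Neither intensity involves $\theta_v$. ∎

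This cancellation between phases is where the missing time stamps are used.

**Step 4: The logger.** We first need two priors with matching moments.

**Lemma 2.** There are probability measures $\mathsf R_B$ on $[-1,0]$ and $\mathsf R_B^+$ on $[-1,0]\cup\{\eta\}$ with the same first $k$ moments, such that $\mathsf R_B^+(\{\eta\})\ge3/4$.

*Proof.* Let $x_j=(\cos(j\pi/k)-1)/2$ for $0\le j\le k$. Lagrange interpolation gives $f(\eta)=\sum_j\ell_jf(x_j)$ for all polynomials of degree at most $k$, where $\sum_j\ell_j=1$ and $\ell_j$ has sign $(-1)^j$. Applying this to the shifted Chebyshev polynomial $T_k(2x+1)$ gives
$$\sum_j|\ell_j|=T_k(1+2\eta)\le\cosh(2k\sqrt\eta)=\cosh1 .$$
Thus $Z=\sum_j\ell_j^+\le(1+\cosh1)/2<4/3$. Let $\mathsf R_B$ put mass $\ell_j^+/Z$ at $x_j$. Let $\mathsf R_B^+$ put mass $\ell_j^-/Z$ at $x_j$ and mass $1/Z$ at $\eta$. ∎

Put $\psi(\theta)=-3/4-\theta/2$. For $b<B$, let $\mathsf R_b$ be uniform on $\{-1,0\}$, and let $\mathsf R_b^+$ put mass $1/3$ at $\eta$ and $2/3$ at $\psi(\eta)$. Both have mean $-1/2$.

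*Assembling nodes.* In period $b$, the logger builds a map $\iota_b$ from positions of $\mathcal T_{b+1}$ to positions of $\mathcal T_b$, starting from $\iota_b(\emptyset)=\emptyset$. It treats the nodes $v\in\mathcal T_{b+1}$ in order of length, and performs $m_b$ *steps* for each. Step $j$ has three parts:

1. Visit the node $\iota_b(v)\,2\,s_1\cdots s_{j-1}$ of $\mathcal T_b$.
2. Mask each of that node's $q_b$ atoms for one phase.
3. Choose a bit $s_j\in\{0,1\}$ by the rule below.

The logger then sets
$$\iota_b(v0)=\iota_b(v)00,\qquad\iota_b(v2)=\iota_b(v)02,\qquad\iota_b(v1)=\iota_b(v)\,2\,s_1\cdots s_{m_b}.\tag{3}$$
Whatever the bits, these words fit in $\mathcal T_b$ and no node is visited twice.

By Lemma 1, a step yields $\mathrm{Poisson}(\lambda_b)$ probes, where $\lambda_b=16n\alpha^2M_bq_b$. Each probe falls on a uniformly chosen atom of the visited node. We call these the step's *own* probes. Note that $\lambda_B=\lambda$.

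*Types.* Every node of level at most $B$ receives a type before the experiment. Only the types of atoms affect rewards. Nodes of type $\eta$ are *planted*, and the others are *ordinary*. We consider two priors.

- Under $\mathbb P_0$, the top node is ordinary. All types are independent, with law $\mathsf R_b$ at level $b$.
- Under $\mathbb P_1$, the top node is planted. We start from the same types and overwrite some of them, for $b=B,\dots,1$. For each planted node of level $b+1$, draw $\tau_1,\dots,\tau_{m_b}$ independently from $\mathsf R_b^+$. Set $s_j=\mathbf 1\{\tau_j=\eta\}$, and give the $j$th visited node the type $\tau_j$.

The overwriting can indeed be done in advance. Suppose that the planted nodes of level $b+1$ are $\{v:v1\preceq z\}$ for some position $z$, as holds at the top with $z=1$. By (3), the values of $\iota_b$ on prefixes of $z$ depend only on the bits just drawn. Moreover, the planted nodes of level $b$ are then $\{v:v1\preceq\iota_b(z)\}$. By induction, there is a position $z^\dagger$ such that
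$$\text{the planted atoms are exactly }\{v:v1\preceq z^\dagger\}.\tag{4}$$

*Transcripts.* The *transcript* of an atom is its type. The transcript of a higher node consists of its type, if it has one, and the following data for each step: the transcript of the visited node, the own probes, and the bit. A probe is recorded by its sign and by the step indices that lead to its atom. The *public part* of a transcript is obtained by erasing all types.

*Bits.* Planted nodes use the bits drawn in advance. Consider a step in period $b$ of an ordinary node, which visits a node of type $\tau$.

- If $b=B$, or if the step has an own probe, the logger *imitates*. It draws $s$ from the conditional law that $s$ has in a planted node's step, given the own probes and the public part of the visited node. If these data have probability zero in such a step, it sets $s=0$.
- Otherwise, with $\theta\in[-1,0]$ the type of the node being assembled, it uses
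$$\mathbb P(s=1\mid\tau=-1)=-\tfrac23\theta,\qquad\mathbb P(s=1\mid\tau=0)=\tfrac23(1+\theta).\tag{5}$$

**Step 5: The two priors are indistinguishable.**

**Lemma 3.** The transcript of the top node can be generated recursively, with i.i.d. steps in each node given its type. The visited type at level $b$ has law $\mathsf R_b^+$ in a planted node and $\mathsf R_b$ in an ordinary node. Moreover, the conditional law of the log given the top transcript depends only on its public part, and is the same under both priors.

*Proof.* Let $\Lambda_b$ list, in lexicographic order, the transcripts of the nodes of $\mathcal T_b$ that are not visited in period $b$. We prove the following by induction on $b$. Given the types at levels $b$ and above:

- the transcripts at level $b$ are independent and have the stated recursive laws;
- $(\Lambda_1,\dots,\Lambda_{b-1})$ is independent of them, with a law that depends on neither those types nor the prior.

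This is trivial for $b=1$. For the induction step, condition only on the types above level $b$. The steps of planted nodes have the stated law by construction. The nodes of level $b$ that were not overwritten have i.i.d. transcripts, with types from $\mathsf R_b$. Steps of ordinary nodes visit only such nodes, visit each at most once, and choose the next node without inspecting it. Each visit therefore reveals a fresh independent transcript. The unvisited transcripts remain i.i.d. and independent of everything revealed. This completes the induction.

An atom of the top node is masked in every period. Every other atom belongs to a node in some $\Lambda_b$. Thus the lists $\Lambda_b$ and the public part of the top transcript determine all masked sets, the atoms and signs of all probes, and the type of every atom that is ever unmasked. The endpoint at which a probe occurs is an independent fair coin. Lemma 1 finishes the proof. ∎

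For $b<B$, a step without own probes in a node of type $\theta$ satisfies
$$\mathbb P(s=1)=\tfrac13,\qquad\mathbb E[\tau\mid s=1]=\theta,\qquad\mathbb E[\tau\mid s=0]=\psi(\theta).\tag{6}$$
For $\theta\le0$ this follows from (5). For $\theta=\eta$ it follows from the definition of $\mathsf R_b^+$.

A *view* of a node is its public part together with the results of some number of further independent probes. Every view of an atom is *clean*. A view of a higher node is clean if each step receives at most one probe, own or further, and the resulting view of each visited node is clean.

**Lemma 4.** Fix a clean view, with $r$ further probes, of a node of level at most $B$. Its probability, as a function of the node's type $\theta\in[-1,0]\cup\{\eta\}$, is a polynomial of degree at most $r$.

*Proof.* For an atom the probability is $\prod_{j\le r}(1+\zeta_j\theta)/2$. For a higher node it is a constant times a product over steps. Consider one step, and let $f(\tau)$ be the probability of the visited node's view. By induction $f$ is affine. We omit the Poisson probability of the number of own probes, which does not depend on $\theta$.

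- *No probe.* Here $f$ is constant. The factor is $\mathbb P(s)f$, which by (6) does not depend on $\theta$.
- *One own probe.* The visited node's view has probability $\mathbb Ef(\tau)=f(-1/2)$ for every $\theta$. By imitation, the conditional law of $s$ is also the same for every $\theta$.
- *One further probe.* The factor is $\mathbb P(s)\,f(\mathbb E[\tau\mid s])$, which by (6) is affine in $\theta$.

Exactly $r$ steps are of the third kind. ∎

Call the public part of the top transcript *good* if each of its $L$ steps has at most $k$ own probes, and these give a clean view of the visited node. By Lemmas 2 and 4, each such view has the same probability under $\mathsf R_B$ and $\mathsf R_B^+$. The bits are imitated. Hence every good public part has the same probability under $\mathbb P_0$ and $\mathbb P_1$.

We now bound the probability of a public part that is not good. Some top step has more than $k$ own probes with probability at most $L(e/8)^k\le1/16$.

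Cleanliness can fail only if, for some $b<B$, two probes from periods $b,\dots,B$ fall in the same level-$b$ node inside the top node. By Lemma 3, the locations of the probes inside the top node form independent uniform Poisson processes, one per period. The mean count for period $b$ is
$$F_b=\lambda_bq/q_b=\lambda LM_b/q\le L^2|\mathcal T_{b+1}|.\tag{7}$$
Thus $\sum_{b'\ge b}F_{b'}\le L^23^{N_{b+1}}$. The top node contains at least $m_b$ nodes of level $b$. The expected number of colliding pairs is therefore at most
$$\sum_{b<B}\frac{L^4\,9^{N_{b+1}}}{2m_b}=\frac{L^4}2\sum_{b<B}9^{-N_{b+1}}\le L^49^{-L}\le\frac1{16}.$$
By Lemma 3, the laws of the log under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $1/8$.

**Step 6: Proof of (a).** Let $\xi_b$ count the planted nodes of level $b$ under $\mathbb P_1$. Given $\xi_{b+1}$, it is binomial with $m_b\xi_{b+1}$ trials and success probability $\mathsf R_b^+(\{\eta\})$. Hence
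$$\mathbb E\xi_1\ge\tfrac34\,3^{1-B}q,\qquad\frac{\operatorname{Var}\xi_1}{(\mathbb E\xi_1)^2}\le\sum_{b\le B}\frac1{\mathbb E\xi_b}\le\frac3L .$$
Set $\Delta=\alpha\eta\,\mathbb E\xi_1/4$ under both priors. By (2), (4) and Chebyshev's inequality, $Q(l_{z^\dagger})=\alpha\eta\xi_1\ge2\Delta$ with $\mathbb P_1$-probability at least $7/8$. On that event, the threshold $c=1$ has regret at least $\Delta$.

Under $\mathbb P_0$ all types are nonpositive, so every threshold $c<1$ has regret at least $\Delta$. Choose the prior by a fair coin, independently in each stratum. Any selected threshold $\hat c$ then has expected regret at least
$$\frac\Delta2\Big(\mathbb P_0(\hat c<1)+\mathbb P_1(\hat c=1)-\frac18\Big)\ge\frac{3\Delta}8 .$$
Since $\alpha q=\sqrt{kL/(128n)}$ and $\eta=1/(4k^2)$, this is at least a constant times $3^{-B}k^{-3/2}\sqrt{L/n}$. This proves (a).

**Step 7: Proof of (b).** Use the same construction with $\Delta=0$, no planted nodes, and $\mathsf R_B$ uniform on $\{-1,0\}$. Give the top node a type $\theta\in\{-1,0\}$, the same in all strata. In every period, set $s=0$ if the step has an own probe, and use (5) otherwise. Lemmas 1 and 3 apply as before.

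The public part of a node has the same law for both types, by induction on the level. Indeed, a step with an own probe does not involve $\theta$. In a step without one, the visited node's public part is independent of $\tau$, and hence of $s$, while $\mathbb P(s=1)=1/3$.

Let $z=\iota_1\circ\dots\circ\iota_B(1)$ and $\xi=|\{v:v1\preceq z\}|$. Thus $\xi$ counts the atoms reached from the top through steps with $s=1$. Both $z$ and $\xi$ are functions of the public part. Under (5), $s=1$ forces $\tau=\theta$, so $Q(l_z)=\alpha\theta\xi$.

The joint law of the log and $(z,\xi)$ does not depend on $\theta$. The expected errors of any $\hat Q$ at this policy, for the two values of $\theta$, therefore sum to at least
$$\alpha\,\mathbb E\xi=\alpha q\,3^{-B}\exp\Big(-\sum_b\lambda_b\Big)\ge e^{-2}\,3^{-B}\sqrt{\frac L{16n}} .$$
Here we used $\lambda_B=1$ and, by (7), $\sum_{b<B}\lambda_b\le\sum_{b<B}F_b/m_b\le1$. ∎

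**Remark 1.** Lemma 5 of Zhan et al. (November 2022 version) would suggest that the case $B=1$ cannot occur. It bounds a tree Rademacher process using only its quadratic variation and the Hamming entropy. That lemma is false as stated.

To see this, let $T=2^L-1$ and list the dyadic points $j/2^L\in(0,1)$ in breadth-first order. Take thresholds, $h_t=g_t=e_t(x_t;1)=L/T$, $W_t=1$ and $\mu=\hat\mu_t=0$. Let $Y_t=1$ at the points of a binary search that moves right when $\epsilon_t=1$ and left otherwise, and let $Y_t=0$ elsewhere. The quadratic variation is at most $L$, and the claimed bound is $O(\sqrt L)$. Yet the final threshold collects all the positive signs, which number at least $L/2$ with probability at least $1/2$.

The gap is in their Lemma 4, whose proof adds suprema attained on different paths. The example does not refute their regret theorem, which assumes a pointwise floor and allows a logarithmic term.

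## 4 Regret Upper Bound

### 4.1 The Policy Learning Algorithm

Chaining estimates the differences between nearby policies at a sequence of scales. Under an averaged floor, the relevant metric depends on the logger's choices, so it is not known in advance. We therefore process the scales from fine to coarse in chronological order. Each period measures the current candidates in its own metric and passes a smaller set to the next period.

Let $\Pi$ have packing exponent $D$. Put $a_0=G/D$ and $a_b=\log a_{b-1}$, and suppose that $a_B\ge1$. Then
$$B\le a_1,\qquad\sum_{1\le b<B}a_b^{-1}\le\tfrac12,\qquad\sum_{1\le b<B}a_b^{-1/2}\le1.\tag{8}$$
We assume that $a_0$ exceeds a large absolute constant. Otherwise $\hat Q=0$ already satisfies Theorem 2 below.

The *weight* of a set of rounds is the sum of its $g_t$. If $B\ge2$, close period 1 as soon as its weight reaches $G/4$. For $1<b<B$, close period $b$ as soon as its weight reaches $G/(4a_b)$. Period $B$ contains the remaining rounds.

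Remove a uniformly random set $H$ of $\lfloor G/4\rfloor$ records from period 1. Let $I_b$ be the remaining rounds of period $b$, and let $G_b$ be their weight. By (8) and $g_t\le1/2$,
$$G_b\ge G/(8a_b)\quad(b<B),\qquad G_B\ge G/8.\tag{9}$$

Set $\epsilon_b=a_b^{-3}$ for $0\le b<B$, and $\epsilon_B=1$. Let $\ell_b=9Da_b$ and $\gamma_b=\min\{1,\sqrt{\ell_b/(\epsilon_bKG_b)}\}$. For $t\in I_b$, define
$$\omega_t(\pi)=\frac{\mathbf 1\{W_t=\pi(X_t)\}}{e_t(X_t;W_t)+\gamma_bg_t},\qquad\hat Q_b(\pi)=\frac1{G_b}\sum_{t\in I_b}g_t\,\omega_t(\pi)Y_t,$$
$$\hat r_b(\pi,\pi')=\sum_{t\in I_b}g_t\,\mathbf 1\{\pi(X_t)\ne\pi'(X_t)\}\big(2-\omega_t(\pi)-\omega_t(\pi')\big).$$
The statistic $\hat r_b$ measures the mass that smoothing removes from the region where two policies disagree. It controls both the bias and the variance of their estimated difference.

> **Algorithm 1 (Chronological chaining).**
>
> 1. Let $\Pi_0$ be a maximal $\epsilon_0$-separated subset of $\Pi$ under the empirical law of the contexts in $H$. Let $A_0$ map each policy to a nearest member of $\Pi_0$.
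> 2. For $b=1,\dots,B-1$, consider the maps $A:\Pi_{b-1}\to\Pi_{b-1}$ that take at most $(2/\epsilon_b)^D$ values. Choose $A_b$ among them to minimize $\max_\pi\hat r_b(\pi,A\pi)$, and let $\Pi_b$ be its range.
> 3. For $\pi\in\Pi$, put $\pi_0=A_0\pi$ and $\pi_b=A_b\pi_{b-1}$. Set
> $$\hat Q(\pi)=\hat Q_B(\pi_{B-1})+\sum_{b=1}^{B-1}\big(\hat Q_b(\pi_{b-1})-\hat Q_b(\pi_b)\big).$$
> 4. Return a maximizer $\hat\pi$ of $\hat Q$.

The algorithm uses only the $B$-stamped log.

### 4.2 Regret Analysis

**Theorem 2.** Suppose that Assumption 1 holds, that $\Pi$ has packing exponent $D$, and that $1\le B\le\log^*(G/D)$. For an absolute constant $C$,
$$\tfrac12\,\mathbb E\,R(\hat\pi)\le\mathbb E\,\|\hat Q-Q\|_\Pi\le C\sqrt{\frac{KD\,\log^{(B)}(G/D)}G}.$$
In particular, $B=\log^*(G/D)$ gives regret $O(\sqrt{KD/G})$.

**Corollary 1.** Let $\Pi=\Pi_d^{\rm thr}$, $g_t\equiv g\le1/4$ and $n=G/d\to\infty$.

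1. For every fixed $B$,
$$\mathcal E_B\asymp\sqrt{\frac{\log^{(B)}n}n},\qquad\mathcal R_B=\frac{(\log^{(B)}n)^{1/2-o(1)}}{\sqrt n}.$$
2. If $B\ge\log^*n$, then $\sqrt n\,\mathcal R_B=O(1)$. If $B\le(1-\varepsilon)\log^*n$ for a fixed $\varepsilon>0$, then $\sqrt n\,\mathcal R_B\to\infty$.

*Proof.* Combine Theorems 1 and 2, with $D=5d$. In the last case, $\log^{(B)}n$ is at least an exponential tower of height $\lfloor\varepsilon\log^*n\rfloor$, which outgrows every fixed power of $3^B$. ∎

**Remark 2.** Further time stamps cannot improve the order. For two actions and VC dimension $d$, Theorem 1 of Zhan et al. gives regret $\Omega(\min\{1,\sqrt{d/G}\})$ for fully ordered logs, even under a pointwise floor.

## 5 Proof of the Upper Bound

We condition on the set $H$, which is independent of the data. Let $\mathcal F_t$ be generated by $\mathcal H_t$ and all the contexts in $H$. Future contexts are independent of the present, so a round $t\notin H$ has its usual conditional law given $\mathcal F_{t-1}$. We write $\mathbb E_t$ for this conditional expectation.

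The set $\Pi_{b-1}$ is measurable at the start of period $b$. Its size is at most $(2a_{b-1}^3)^D$, so $\log(4|\Pi_{b-1}|^2)\le\ell_b$.

### 5.1 Uniform Concentration Within One Period

For $b<B$, let
$$\mathrm{Err}_b=\max_{\pi\in\Pi_{b-1}}\big|(\hat Q_b-Q)(\pi)-(\hat Q_b-Q)(A_b\pi)\big|,$$
and let $\mathrm{Err}_B=\max_{\pi\in\Pi_{B-1}}|\hat Q_B(\pi)-Q(\pi)|$.

**Lemma 5.** For every $b$, we have $\mathbb E\,\mathrm{Err}_b\le47\big(\sqrt{\epsilon_bK\ell_b/G_b}+\ell_b/G_b\big)$.

*Proof.* Write $\gamma=\gamma_b$ and $\beta_t(x;w)=\gamma g_t/(e_t(x;w)+\gamma g_t)$. Define the random measure
$$\nu(dx)=\sum_{t\in I_b}g_t\sum_w\beta_t(x;w)\,P_X(dx).$$
By Assumption 1, its total mass satisfies $\mathbb E|\nu|\le\gamma KG_b$.

First let $b<B$. For a pair $\pi,\pi'$, put
$$r_t=g_t\,\mathbb E_X\Big[\mathbf 1\{\pi(X)\ne\pi'(X)\}\big(\beta_t(X;\pi(X))+\beta_t(X;\pi'(X))\big)\Big],\qquad r(\pi,\pi')=\sum_{t\in I_b}r_t .$$
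Then $r(\pi,\pi')\le\nu(\pi\ne\pi')$. Let $Z_t=g_t(\omega_t(\pi)-\omega_t(\pi'))Y_t$, and let $Z_t'$ be the $t$th summand of $\hat r_b(\pi,\pi')$. Both are bounded by $1/\gamma$ in absolute value.

Given $\mathcal F_{t-1}$ and $X_t$, the weight $\omega_t(\pi)$ has mean $1-\beta_t(X_t;\pi(X_t))$ and second moment at most $\beta_t(X_t;\pi(X_t))/(\gamma g_t)$. Where the policies disagree, at most one of the two weights is nonzero. Therefore
$$\big|\mathbb E_tZ_t-g_t(Q(\pi)-Q(\pi'))\big|\le r_t,\qquad\mathbb E_tZ_t^2\le r_t/\gamma,$$
$$\mathbb E_tZ_t'=r_t,\qquad\mathbb E_t(Z_t')^2\le4g_t^2P_X(\pi\ne\pi')+r_t/\gamma\le3r_t/\gamma .$$
The last inequality holds because, for $w\ne w'$,
$$\beta_t(x;w)+\beta_t(x;w')\ge\frac{4\gamma g_t}{1+2\gamma g_t}\ge2\gamma g_t .$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, the variables
$$\exp\Big\{\frac\gamma6\sum_{t\in I_b}\Big(\pm(Z_t-\mathbb E_tZ_t)-\frac{r_t}2\Big)\Big\}$$
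have conditional mean at most one at the start of the period. The same holds with $Z'_t$ in place of $Z_t$. Let $\Xi$ be the largest of the sums in these exponents, over both signs, both sequences and all pairs in $\Pi_{b-1}$. Jensen's inequality gives $\mathbb E\,\Xi\le6\ell_b/\gamma$. For every pair,
$$|\hat r_b-r|\le\tfrac12r+\Xi,\qquad G_b\big|(\hat Q_b-Q)(\pi)-(\hat Q_b-Q)(\pi')\big|\le\tfrac32r+\Xi.\tag{10}$$

Take a maximal $\epsilon_b$-separated subset of $\Pi_{b-1}$ under $\nu/|\nu|$. Definition 2 holds for every measure, so it applies to this random one. Projecting onto the subset is thus an admissible map in Algorithm 1. By (10), its objective is at most $\frac32\epsilon_b|\nu|+\Xi$, and the objective of $A_b$ is no larger.

Applying (10) again gives $r(\pi,A_b\pi)\le3\epsilon_b|\nu|+4\Xi$, and then
$$G_b\,\mathrm{Err}_b\le\tfrac92\epsilon_b|\nu|+7\Xi .$$
Taking expectations,
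$$G_b\,\mathbb E\,\mathrm{Err}_b\le\tfrac92\epsilon_b\gamma KG_b+42\,\ell_b/\gamma.\tag{11}$$

For $b=B$, use $Z_t=g_t\omega_t(\pi)Y_t$ and $r_t=g_t\mathbb E_X\beta_t(X;\pi(X))$. The bias of $Z_t$ is again at most $r_t$, its second moment is at most $r_t/\gamma$, and $\sum_tr_t\le|\nu|$. Hence $G_B\,\mathbb E\,\mathrm{Err}_B\le\frac32\mathbb E|\nu|+6\ell_B/\gamma$, which implies (11) with $\epsilon_B=1$.

Substituting the value of $\gamma_b$ in (11) proves the lemma. ∎

### 5.2 Expected Regret Upper Bound

Let $P_H$ be the empirical law of the contexts in $H$. Since $|\mu|\le1$,
$$|Q(\pi)-Q(\pi_0)|\le2\epsilon_0+2\sup_{\pi',\pi''\in\Pi}\big|(P_X-P_H)(\pi'\ne\pi'')\big| .$$
Under every probability measure, the indicators of disagreement sets have $L_2$ covering numbers at most $(4/\epsilon^2)^{2D}$. For functions bounded by one, the expected supremum is at most a constant times the uniform entropy integral divided by $\sqrt{|H|}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Hence $\mathbb E\sup_\pi|Q(\pi)-Q(\pi_0)|\le C_1a_0^{-1/2}$.

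By telescoping, $|\hat Q(\pi)-Q(\pi_0)|\le\sum_b\mathrm{Err}_b$. Lemma 5 and (9) now give
$$\mathbb E\|\hat Q-Q\|_\Pi\le\frac{C_1}{\sqrt{a_0}}+47\sqrt{\frac{72K}{a_0}}\Big(\sqrt{a_B}+\sum_{1\le b<B}a_b^{-1/2}\Big)+\frac{47\cdot72}{a_0}\sum_{b=1}^Ba_b^2 .$$
By (8), the expression in parentheses is at most $2\sqrt{a_B}$. The last sum is at most $(\log a_0)^3=O(\sqrt{a_0})$. This proves Theorem 2. ∎

## 6 Discussion

The pointwise floor of Zhan et al. can be weakened to a second-moment condition at no cost in the rate. Exact propensities are then no longer enough, however: the log must also retain an unbounded, though very slowly growing, number of time stamps.

Some questions remain open. The two regret bounds differ by a factor $(\log^{(B+1)}n)^{3/2}$ for fixed $B$, and we do not know whether the factor $3^{-B}$ is needed. The regret lower bound concerns learners that return a member of $\Pi$, and its logger is tailored to the rewards, as the minimax formulation allows. It would be useful to know whether common bandit algorithms produce any part of the effect. Finally, Algorithm 1 searches over subsets of a policy net, and we have no efficient implementation for decision trees.
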